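\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\operatorname{W}}
\newcommand{\mom}{\operatorname{M}}
\newcommand{\Hk}{\mathcal{H}_{\kappa}}
\newcommand{\Sfrak}{\mathfrak{S}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\zbf}{\mathbf{z}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\dr}{\,\mathrm{d}}

\title{Bounding Wasserstein Distances by Kernel Norms\\ with One Coupling and One Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein distance is an infimum over couplings, and a Maximum Mean Discrepancy (MMD) is a supremum over test functions. Vayer and Gribonval proved that, under moment and regularity assumptions, the former is bounded by a power of the latter. This paper gives a short proof of their theorem. The coupling leaves the common mass of the two distributions in place, and the test function is the difference of their densities. We recover the three forms of the theorem (densities in an RKHS ball, densities in a Sobolev ball, and arbitrary distributions up to an additive error) with no loss in the exponents or the constants. The Fourier transform appears only in the Sobolev form, whose assumptions are stated with it. The proof also shows that the RKHS form holds for every bounded measurable kernel, and in this generality its exponent is optimal.
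\end{abstract}

\section{Introduction}

Many guarantees in machine learning depend on converting one notion of distance between probability distributions into another. The Wasserstein distance $\W_p$ \citep{Villani} controls the risk of many learning tasks. The MMD $\|\pi-\pi'\|_\kappa$ of a kernel $\kappa$ \citep{Gretton} is much easier to estimate, and it is the quantity that sketches approximate in compressive statistical learning \citep{Gribonval}. One would therefore like to know that two distributions with a small MMD are also close for $\W_p$.

The main result of \citet{VG} is such a statement. For distributions on $\R^d$ with regular densities and bounded moments of order $r>p$, it reads
\begin{equation}
\label{eq:goal}
\W_p(\pi,\pi')\lesssim\|\pi-\pi'\|_\kappa^{\delta}\,,\qquad \delta:=\frac{r-p}{p(d+2r)}\,.
\end{equation}
Regularity is measured in the reproducing kernel Hilbert space (RKHS) of $\kappa$ in their Theorem~14, and in a Sobolev space in their Theorem~15. Their Theorem~24 removes the regularity assumption and doubles the exponent, with an additive error. The kernel is translation-invariant in all three, and the proofs go through spectral representations of the MMD and, for the first two, of the RKHS norm.

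Our contribution is a shorter and more elementary proof of these three theorems. To bound an infimum by a supremum, it is enough to choose one competitor on each side. If $\pi,\pi'$ have densities $f,g$, we choose the coupling that moves only the mass $m=\int(f-g)_+$, and the test function $f-g$. For densities in an RKHS ball, and with $m=2t^r$, they give
\[
\W_p(\pi,\pi')\lesssim t^{(r-p)/p}\qquad\text{and}\qquad
t^{d+2r}\lesssim\int(f-g)\dr(\pi-\pi')\lesssim\|\pi-\pi'\|_\kappa\,.
\]
This is \eqref{eq:goal}, and $\delta$ is the ratio of the two powers of $t$. Translation invariance plays no role.

\paragraph{Organization of the paper} Sections~\ref{sec:mass} to~\ref{sec:nonregular} contain the proof of the three theorems. Section~\ref{sec:exponent} adds two complements on the exponent, which the proof does not use. Section~\ref{sec:related} compares the argument with earlier ones and gives the origin of its ingredients.

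\subsection{Notations and Definitions}

Throughout, $1\le p<r<\infty$ and $\delta$ is given by \eqref{eq:goal}. To compare constants we will use
\begin{equation}
\label{eq:delta}
0<\delta<\frac1{2p}\,,\qquad 1+d\delta=\frac{r(d+2p)}{p(d+2r)}\,.
\end{equation}

\subsubsection{Distributions and Wasserstein Distances}
We write $\pi=f\dr\xbf$ when $\pi$ has Lebesgue density $f$, and $V_d$ for the volume of the unit Euclidean ball. The moment of order $r$ is $\mom_r[\pi]:=(\int\|\xbf\|_2^r\dr\pi(\xbf))^{1/r}$. For $M\geq 0$, $\Sfrak_M$ is the set of probability distributions on $\R^d$ with $\mom_r[\pi]\le M$. The distance $\W_p(\pi,\pi')$ is the infimum of $(\E\|X-Y\|_2^p)^{1/p}$ over all random pairs with $X\sim\pi$ and $Y\sim\pi'$. It satisfies the triangle inequality \citep[Chapter~6]{Villani}.

\subsubsection{Kernels and Kernel Norms}
A \emph{kernel} is a bounded, measurable, positive semi-definite function $\kappa$ on $\R^d\times\R^d$, real or complex. Its RKHS is $\Hk$, and $\|\mu\|_\kappa^2:=\iint\kappa(\xbf,\ybf)\dr\mu(\xbf)\dr\mu(\ybf)$ for a finite signed measure $\mu$. The MMD is the largest difference of means over the unit ball of $\Hk$ \citep{Sriperumbudur}, so that
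\begin{equation}
\label{eq:test}
\forall\varphi\in\Hk,\quad\Big|\int\varphi\dr(\pi-\pi')\Big|\le\|\varphi\|_{\Hk}\|\pi-\pi'\|_\kappa\,.
\end{equation}
This property is often taken as the definition of the MMD. Appendix~\ref{app:test} recalls its short proof.

\subsubsection{Fourier Transform and Sobolev Norm}
As in \citet{VG}, $\hat f(\w):=\int e^{-i\w^\top\xbf}f(\xbf)\dr\xbf$ and $\|f\|_{H^s}^2:=\int(1+\|\w\|_2^2)^s|\hat f(\w)|^2\dr\w$. Plancherel's formula states that $\int u\bar v=c_d\int\hat u\bar{\hat v}$ for $u,v\in L_2(\R^d)$, where $c_d:=(2\pi)^{-d}<1$.

\section{Bounding Wasserstein Distances by Kernel Norms}
\label{sec:main}

\subsection{The Mass That Has to Move}
\label{sec:mass}

We begin with the step that involves no kernel. Moving a small mass is cheap, while a large mass with a bounded moment cannot have a small $L_2$ norm.

\begin{proposition}
\label{prop:mass}
If $\pi=f\dr\xbf$ and $\pi'=g\dr\xbf$ belong to $\Sfrak_M$, then
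\[
\W_p(\pi,\pi')\le4M\big(V_dM^d\,\|f-g\|_{L_2}^2\big)^\delta\,.
\]
\end{proposition}

\begin{proof}
Let $h:=f-g$. Its positive and negative parts $h_+,h_-$ have the same integral $m\le1$. We may assume $m>0$, and we define $t>0$ by $m=2t^r$.

With probability $1-m$, draw $X=Y$ from the density $\min(f,g)/(1-m)$. With probability $m$, draw $X$ and $Y$ independently from $h_+/m$ and $h_-/m$. Then $X\sim\pi$, $Y\sim\pi'$ and $\mathbb P(X\ne Y)\le m$. By the inequalities of H\"older and Minkowski,
\begin{equation}
\label{eq:upper}
\W_p(\pi,\pi')\le\big(\E\|X-Y\|_2^r\big)^{\frac1r}\,\mathbb P(X\ne Y)^{\frac1p-\frac1r}
\le2M\,m^{\frac1p-\frac1r}\le4M\,t^{\frac{r-p}{p}}\,.
\end{equation}
Since $h_+\le f$, Markov's inequality shows that $h_+$ has mass at most $t^r$ outside the ball $\{\|\xbf\|_2\le M/t\}$. It therefore has mass at least $t^r$ inside, and the Cauchy--Schwarz inequality on this ball gives
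\begin{equation}
\label{eq:lower}
t^{2r}\le V_d(M/t)^d\,\|h\|_{L_2}^2\,,\qquad\text{that is,}\qquad t^{d+2r}\le V_dM^d\,\|h\|_{L_2}^2\,.
\end{equation}
Insert \eqref{eq:lower} into \eqref{eq:upper}.
\end{proof}

\subsection{Sufficient Conditions: Densities in an RKHS or a Sobolev Ball}
\label{sec:regular}

The quantity $\|f-g\|_{L_2}^2$ is the difference between the means of $f-g$ under $\pi$ and under $\pi'$. Differences of means are what the MMD controls, so the first theorem follows at once.

\begin{theorem}[RKHS form]
\label{th:rkhs}
Let $\kappa$ be any kernel. Let $\pi=f\dr\xbf$ and $\pi'=g\dr\xbf$ belong to $\Sfrak_M$, with $\|f\|_{\Hk},\|g\|_{\Hk}\le B$. Then
\[
\W_p(\pi,\pi')\le4M\big(2BV_dM^d\big)^\delta\,\|\pi-\pi'\|_\kappa^\delta\,.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:test}, $\|f-g\|_{L_2}^2=\int(f-g)\dr(\pi-\pi')\le2B\|\pi-\pi'\|_\kappa$. Apply Proposition~\ref{prop:mass}.
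\end{proof}

By \eqref{eq:delta}, the constant is at most $8\max\{V_d,1\}^{\frac1{2p}}B^\delta M^{\frac{r(d+2p)}{p(d+2r)}}$, which is the constant of \citet[Theorem~14]{VG}. That theorem also assumes that $\kappa(\xbf,\ybf)=\kappa_0(\xbf-\ybf)$, that $\kappa_0$ is integrable and that $\widehat{\kappa_0}>0$. None of these three assumptions is needed.

We turn to their Theorem~15. It can be proved directly, without identifying the RKHS.

\begin{theorem}[Sobolev form]
\label{th:sobolev}
Let $\kappa(\xbf,\ybf)=\kappa_0(\xbf-\ybf)$ be a kernel with $\kappa_0\in L_1(\R^d)$. Suppose that $\widehat{\kappa_0}>0$ everywhere and that $1/\widehat{\kappa_0}(\w)=O(\|\w\|_2^{s_\kappa})$ at infinity, where $s_\kappa>0$. For $s\ge s_\kappa/2$, the number
\[
A:=\sup_{\w\in\R^d}\big[(1+\|\w\|_2^2)^s\,\widehat{\kappa_0}(\w)\big]^{-1/2}
\]
is finite, and all $\pi=f\dr\xbf$ and $\pi'=g\dr\xbf$ in $\Sfrak_M$ with $\|f\|_{H^s},\|g\|_{H^s}\le B$ satisfy
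\[
\W_p(\pi,\pi')\le4M\big(2ABV_dM^d\big)^\delta\,\|\pi-\pi'\|_\kappa^\delta\,.
\]
\end{theorem}

\begin{proof}
The function in the supremum is continuous and bounded at infinity, so $A<\infty$. Let $h:=f-g$. Both $h$ and $\kappa_0*h$ are in $L_1\cap L_2$, so Plancherel's formula gives
\begin{equation}
\label{eq:plancherel}
\|\pi-\pi'\|_\kappa^2=\int(\kappa_0*h)\,h=c_d\int\widehat{\kappa_0}\,|\hat h|^2\,.
\end{equation}
By the definition of $A$ and the Cauchy--Schwarz inequality,
\[
\|h\|_{L_2}^2=c_d\int|\hat h|^2
\le c_dA\int(1+\|\w\|_2^2)^{s/2}|\hat h|\cdot\widehat{\kappa_0}^{1/2}|\hat h|
\le\sqrt{c_d}\,A\,\|h\|_{H^s}\|\pi-\pi'\|_\kappa\,.
\]
This is at most $2AB\|\pi-\pi'\|_\kappa$. Apply Proposition~\ref{prop:mass}.
\end{proof}

\subsection{Sufficient Conditions: Distributions Without a Density}
\label{sec:nonregular}

Any distribution acquires a density when an independent noise with density $\alpha$ is added. For the kernel built from $\alpha*\alpha$, the MMD is exactly the $L_2$ distance between these densities.

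\begin{theorem}[Form with an additive error]
\label{th:nonregular}
Let $\alpha\in L_2(\R^d)$ be an even probability density with $\mom_r[\alpha]<\infty$. Set $\kappa(\xbf,\ybf):=(\alpha*\alpha)(\xbf-\ybf)$ and $L:=M+\mom_r[\alpha]$. Then $\kappa$ is a kernel and
\[
\forall\pi,\pi'\in\Sfrak_M,\quad
\W_p(\pi,\pi')\le4L\big(V_dL^d\big)^\delta\,\|\pi-\pi'\|_\kappa^{2\delta}+2\mom_p[\alpha]\,.
\]
\end{theorem}

\begin{proof}
As $\alpha$ is even, $\kappa(\xbf,\ybf)=\int\alpha(\zbf-\xbf)\alpha(\zbf-\ybf)\dr\zbf$. Hence $\kappa$ is positive semi-definite and bounded by $\|\alpha\|_{L_2}^2$, and Fubini's theorem gives $\|\pi-\pi'\|_\kappa^2=\|\alpha*\pi-\alpha*\pi'\|_{L_2}^2$.

If $X\sim\pi$ and $Z\sim\alpha$ are independent, then $X+Z$ has density $\alpha*\pi$. It follows that $\W_p(\pi,\alpha*\pi)\le\mom_p[\alpha]$ and, by Minkowski's inequality, that $\alpha*\pi\in\Sfrak_L$. The same holds for $\pi'$. Apply Proposition~\ref{prop:mass} to $\alpha*\pi$ and $\alpha*\pi'$, and then the triangle inequality.
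\end{proof}

Since $L\le2(M^r+\mom_r[\alpha]^r)^{1/r}$, the identity in \eqref{eq:delta} yields
\[
4L\big(V_dL^d\big)^\delta\le2^{3+d\delta}V_d^\delta\,\Big(M^r+\int\|\zbf\|_2^r\,\alpha(\zbf)\dr\zbf\Big)^{\frac{d+2p}{p(d+2r)}}\,.
\]
We thus obtain \citet[Theorem~24]{VG}, with the explicit value $2^{3+d\delta}V_d^\delta$ for their constant $C'_{d,r,p}$. This completes the proof of the three theorems.

\subsection{Can the Exponent Be Improved?}
\label{sec:exponent}

Using only one coupling and one test function may seem wasteful. For general kernels it loses nothing in the exponent, as the next result shows (see Appendix~\ref{app:sharp} for the proof).

\begin{proposition}
\label{prop:sharp}
There are a kernel $\kappa$ and distributions $\pi_n,\pi_n'$ satisfying the assumptions of Theorem~\ref{th:rkhs} with $B=2$ and $M=4\sqrt d$, such that
\[
0<\|\pi_n-\pi_n'\|_\kappa\to0\qquad\text{and}\qquad
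\W_p(\pi_n,\pi_n')\ge2^{-\delta/2}\|\pi_n-\pi_n'\|_\kappa^\delta\,.
\]
Consequently, Theorem~\ref{th:rkhs} fails for every exponent larger than $\delta$, whatever the constant.
\end{proposition}

This kernel is not translation-invariant. In the setting of Theorem~\ref{th:sobolev}, additional smoothness does improve the exponent.

\begin{remark}
\label{rem:holder}
Keep the assumptions of Theorem~\ref{th:sobolev}, but allow any $s>0$. Put $\theta:=2s/(2s+s_\kappa)$, so that $\theta s_\kappa/2=s(1-\theta)$. Raising $1\lesssim(1+\|\w\|_2^2)^{s_\kappa/2}\widehat{\kappa_0}(\w)$ to the power $\theta$ gives
\[
|\hat h|^2\lesssim\big((1+\|\w\|_2^2)^s|\hat h|^2\big)^{1-\theta}\big(\widehat{\kappa_0}|\hat h|^2\big)^\theta\,,
\]
with a constant independent of $h$ and $\w$. H\"older's inequality, \eqref{eq:plancherel} and Proposition~\ref{prop:mass} then give $\W_p(\pi,\pi')\lesssim\|\pi-\pi'\|_\kappa^{2\theta\delta}$. \citet[Remark~19]{VG} ask whether exponents between $1/(2p)$ and $1/p$ can be reached on these sets of distributions. Since $2\theta\delta\to1/p$ as $r,s\to\infty$, and since the MMD is bounded, each such exponent is valid when $r$ and $s$ are large enough.
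\end{remark}

\subsection{Summary and Related Works}
\label{sec:related}

\subsubsection{The Original Proof}
The closest work is that of \citet{VG}, and three ideas are taken from it. The first is to pass through the $L_2$ distance: up to the constant, the statement of Proposition~\ref{prop:mass} is their Proposition~13. The other two are the weighted Cauchy--Schwarz inequality in Theorem~\ref{th:sobolev} and the smoothing in Theorem~\ref{th:nonregular}. Table~\ref{tab:compare} lists the steps that are replaced or removed. The main saving comes from taking $f-g$ as a test function, which removes all the harmonic analysis from Theorem~\ref{th:rkhs}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{|l|X|X|}
\hline
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\ \hline\hline
$\W_p$ and $L_2$ & Weighted total variation bound \citep[Theorem~6.15]{Villani}; the weighted integral is split and its two parts are balanced & The coupling is written out; H\"older and Markov give two powers of one number $t$\\ \hline
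RKHS form & Spectral formula for the MMD (Bochner's theorem, integrability of $\widehat{\kappa_0}$, Fourier inversion), Plancherel, and the Fourier description of $\Hk$ \citep[Theorem~10.12]{Wendland} & $\varphi=f-g$ in \eqref{eq:test}\\ \hline
Sobolev form & The RKHS form, followed by an embedding of $H^s$ in $\Hk$ & Plancherel and Cauchy--Schwarz, with no RKHS\\ \hline
Additive error & Bochner's theorem, Plancherel and the spectral formula for the MMD & Fubini\\ \hline
\end{tabularx}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsubsection{Origin of the Other Ingredients}
Each tool used above is classical. The coupling in Proposition~\ref{prop:mass} is the maximal coupling \citep{Lindvall}, which also underlies \citet[Theorem~6.15]{Villani}. Bounds on a mass by an $L_2$ norm and a moment, such as \eqref{eq:lower}, are inequalities of the type introduced by \citet{Carlson}. \citet{Nguyen} goes from Wasserstein distances to total variation and then to $L_2$, under moment assumptions, in his study of deconvolution. The proof of Theorem~\ref{th:rkhs} uses the familiar fact that a squared $L_2$ norm is at most the product of two norms in duality. The first equality in \eqref{eq:plancherel} and the $L_2$ formula in Theorem~\ref{th:nonregular} are standard in two-sample testing \citep{Gretton,Schrab}.

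\subsubsection{Energy Kernels}
Other comparisons are known for the unbounded kernels that define energy distances. \citet{Modeste} and \citet[Theorem~1.11]{Letrouit} bound Wasserstein distances by powers of these distances under moment assumptions alone, with exponents that decay with the dimension even when many moments are bounded. For compactly supported Sobolev densities, \citet{Gerber} bound the total variation by a power of the energy distance, using the same interpolation as in Remark~\ref{rem:holder}.

\section{Conclusion \& Perspectives}

The H\"older control of $\W_p$ by an MMD follows from comparing both with the mass on which the two distributions differ. The moment assumption accounts for the whole exponent $\delta$, and the kernel is needed only to test $\pi-\pi'$ against $f-g$. For general kernels this exponent is optimal. We have not determined the best exponent for a given translation-invariant kernel and given values of $r$ and $s$. Improving on Remark~\ref{rem:holder} may require a coupling that takes into account how far the mass travels.

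\appendix
\section{Complements to Section~\ref{sec:main}}

\subsection{Proof of Inequality~\eqref{eq:test}}
\label{app:test}

Let $\mu:=\pi-\pi'$. Every $\varphi\in\Hk$ is measurable, as a pointwise limit of linear combinations of the functions $\kappa(\cdot,\ybf)$, and satisfies $|\varphi(\xbf)|\le\|\varphi\|_{\Hk}\sqrt{\kappa(\xbf,\xbf)}$. The linear form $\varphi\mapsto\int\varphi\dr\mu$ is therefore bounded, so it equals $\langle\cdot,u\rangle_{\Hk}$ for some $u\in\Hk$. Taking $\varphi=\kappa(\cdot,\xbf)$ gives $u(\xbf)=\int\kappa(\xbf,\ybf)\dr\mu(\ybf)$. Taking $\varphi=u$ then gives $\|u\|_{\Hk}^2=\|\mu\|_\kappa^2$, and \eqref{eq:test} is the Cauchy--Schwarz inequality in $\Hk$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

For $n\ge0$, let $Q_n:=[2^n,2^{n+1})^d$, $u_n:=2^{-n(d+r)}\mathbf 1_{Q_n}$ and $v_n(\xbf):=u_n(-\xbf)$. The cubes $\pm Q_n$ are pairwise disjoint, and $\int u_n=\int v_n=2^{-nr}$. Define
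\[
\kappa(\xbf,\ybf):=\sum_{n\ge0}\big(u_n(\xbf)u_n(\ybf)+v_n(\xbf)v_n(\ybf)\big)\,,
\]
which is a kernel bounded by $1$. For $\xbf\in Q_n$ we have $\kappa(\cdot,\xbf)=u_n(\xbf)u_n$ and $\kappa(\xbf,\xbf)=u_n(\xbf)^2$. Hence $\|u_n\|_{\Hk}=1$, and likewise $\|v_n\|_{\Hk}=1$.

For $n\ge1$, let $\pi_n$ and $\pi_n'$ have the densities $(1-2^{-nr})u_0+u_n$ and $(1-2^{-nr})u_0+v_n$. Their RKHS norms are at most $2$. Since $\|\xbf\|_2\le2^{n+1}\sqrt d$ on $\pm Q_n$, both distributions satisfy $\mom_r^r\le2(2\sqrt d)^r\le(4\sqrt d)^r$. By disjointness of the cubes,
\[
\|\pi_n-\pi_n'\|_\kappa=\big(\|u_n\|_{L_2}^4+\|v_n\|_{L_2}^4\big)^{1/2}=\sqrt2\;2^{-n(d+2r)}\,.
\]
Finally, $\pi_n'$ gives mass $2^{-nr}$ to $-Q_n$. This cube is at distance at least $2^n$ from the positive orthant, which carries $\pi_n$. Therefore
\[
\W_p(\pi_n,\pi_n')\ge2^n\,2^{-nr/p}=2^{-n(d+2r)\delta}=2^{-\delta/2}\|\pi_n-\pi_n'\|_\kappa^\delta\,,
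\]
as claimed. \qed

\end{document}
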